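# ORDER-OPTIMAL COVERINGS FOR THE OVERLAPPED GROUP METHOD ON THE DISCRETE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapped group (OG) method of Bioucas-Dias relaxes overlapping groups of unknowns in sequence. With a sliding window, it computes each unknown only once per sweep. We determine how far this idea can be taken on the standard finite difference Dirichlet Laplacian with $N=n^d$ unknowns, $d\ge2$, using exact group solves and no overrelaxation. For large $n$ and groups of at most $m\le n^{d-1}$ unknowns, the largest ratio of the OG asymptotic convergence rate to the Gauss-Seidel rate has order:

1. $m^{2/(2d-1)}$ for sliding windows, over all orderings of the unknowns;
2. $m/\ln^2(2m)$ if $d=2$, and $m^{1/(d-1)}$ if $d\ge3$, over all coverings that compute each unknown once.

More generally, we find the optimal order when $(1+\delta)N$ components may be computed per sweep, for every $\delta\ge0$ and every $m$ up to a small fixed fraction of $N$. Each order is attained by an explicit covering and matched by a lower bound on the spectral radius. All constants depend only on $d$.

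## 1 Introduction

A standard test for relaxation methods is the system

$$Av=b,\qquad (Av)(x)=2d\,v(x)-\sum_{y\in\Omega,\ y\sim x}v(y),\qquad x\in\Omega=\{0,\dots,n-1\}^d, \tag{1}$$

where $y\sim x$ means that $x$ and $y$ are nearest neighbors. It has $N=n^d$ unknowns, and the asymptotic convergence rate of the Gauss-Seidel (GS) method has order $n^{-2}$ [2]. One can do better by solving for several unknowns at a time.

### 1.1 Block Methods

Rates for multiline and rectangular block relaxation are classical [3], [4]. Disjoint cubes of $m$ unknowns multiply the GS rate by a factor of order $m^{1/d}$. Each unknown is still computed once per sweep.

### 1.2 Overlapping Methods

Overlapping groups give a multiplicative Schwarz method. Its energy norm is estimated through stable decompositions in [5], and is given by an identity in [6]. Cubes with overlap proportional to their side give a factor of order $m^{2/d}$, at the price of recomputing a fixed fraction of the unknowns.

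Small overlap is analyzed in [7], with matching lower bounds for two-level additive preconditioners in [8]. Comparison theorems for M-matrices are given in [9]. More recent work gives detailed rates for strips [10] and limits on smoothing by rectangular groups [11]. These results evaluate or compare given families of subdomains.

The OG method [1] exploits the fact that a component which remains in the next group need not be computed. A sliding window therefore combines large overlap with no recomputation. For two-dimensional problems, [1] proposes another covering, which computes several components per step, and leaves open how to choose a good covering.

### 1.3 Rationale of the Present Work

We ask how much of the benefit of overlap survives on (1) when recomputation is forbidden or limited. This requires bounds valid for all group shapes, orders and overlap patterns. We know of no earlier sharp bounds of this kind.

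The answer lies between the two classical orders. A sliding window behaves as if it had overlap in only one direction, however the grid is numbered. One can do better by keeping thin interface layers in the group for a long time, at many scales. In two dimensions this recovers the full benefit of overlap except for a squared logarithm, and we prove that this loss is unavoidable.

Section 2 defines the quantities to be compared. Section 3 constructs the coverings. Section 4 states the convergence results, Section 5 gives examples, and Section 6 discusses their scope. The convergence proofs are in the Appendix.

## 2 Overlapped Group Method

Fix $d\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d$.

**Definition 1** *A* covering *is a sequence $g=(S_1,\dots,S_{n_g})$ of nonempty subsets of $\Omega$ with union $\Omega$. Let $P_Se$ be the vector that equals $e$ outside $S$ and satisfies $AP_Se=0$ on $S$. The OG iteration matrix, its* rate *and its* gain *are*

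$$M_g=P_{S_{n_g}}\cdots P_{S_1},\qquad R(g)=-\ln\rho(M_g),\qquad \Gamma(g)=n^2R(g).$$

Here $\rho$ is the spectral radius. Theorem 1 of [1] gives $R(g)>0$. Up to constants, the gain is the ratio of the OG rate to the GS rate.

**Definition 2** *Put $S_0=S_{n_g+1}=\emptyset$. The* width *of $g$ is $\max_t|S_t|$. A* visit *to $x$ is a maximal run of consecutive indices $t$ with $x\in S_t$. The* load *of $g$ is the total number of visits,*

$$\Lambda(g)=\sum_t|S_t\setminus S_{t+1}|=\sum_t|S_t\setminus S_{t-1}|\ \ge N.$$

Step $t$ reads only unknowns outside $S_t$, so it need only output those in $S_t\setminus S_{t+1}$. Thus the load is the number of components computed per sweep. We call $g$ *single-visit* if $\Lambda(g)=N$.

**Definition 3** *Given a numbering of $\Omega$ by $1,\dots,N$, the* sliding covering *of width $m$ consists of the windows $\{t,\dots,t+m-1\}$, $t=1,\dots,N-m+1$.*

This is the covering $g_1(m)$ of [1], with the numbering left free.

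### 2.1 Connection with Gauss-Seidel

The reduction to GS given in [1] for sliding coverings extends to every single-visit covering. Number the sites in the order in which their visits end. If the visit to $x$ ends at $t$, let row $x$ of a matrix $T$ be row $x$ of the inverse of the principal submatrix $A[S_t]$, padded with zeros.

Row $x$ of $TA$ is then one at $x$ and zero on the rest of $S_t$. Each site outside $S_t$ is either finished or not yet visited. Hence an OG sweep is a GS sweep for $TAv=Tb$.

## 3 Implementation

All our coverings are built from boxes. In direction $i$, choose an integer spacing $\ell_i\ge1$, and call the multiples of $\ell_i$ in $(0,n)$ *cuts*. Give each cut $p$ an integer overlap $0\le w_i(p)\le\ell_i$, and put $w_i(p)=0$ for $p\ge n$. The *boxes* are the products of the integer intervals

$$\big[\,k\ell_i,\ (k+1)\ell_i+w_i((k+1)\ell_i)\,\big)\cap[0,n),\qquad 0\le k<n/\ell_i. \tag{2}$$

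Define

$$\Theta=\frac1n\sum_{i=1}^d\ \sum_{\text{cuts }p}\frac1{w_i(p)+1}. \tag{3}$$

A covering *contains* the box system if each box is a subset of one of its groups. We will see that its gain is then at least of order $(n^{-2}+\Theta)^{-1}$.

### 3.1 Tube orderings

Take $\ell_1=\ell$ and $w_1=\ell$. In the other directions take spacing $a$ and no overlap. This divides $\Omega$ into tubes parallel to the first axis. Number the sites tube by tube, and within each tube by increasing $x_1$.

Each box is a run of at most $2\ell a^{d-1}$ consecutive sites. The sliding covering therefore contains the box system when $2\ell a^{d-1}\le m$. Both of the following choices give $\Theta\le d/\ell^2$:

$$\ell=\big\lfloor(m/2)^{1/(2d-1)}\big\rfloor,\quad a=\ell^2\qquad(m\ge2), \tag{4}$$

$$\ell=\big\lfloor m/(2n^{d-1})\big\rfloor,\quad a=n\qquad(m\ge2n^{d-1}). \tag{5}$$

### 3.2 Nested coverings

The second construction uses the recursive separators of nested dissection [12], with a different thickness at each level. Put

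$$\varepsilon=\max\big\{\delta,\ m^{-1/(d-1)},\ m/N\big\}. \tag{6}$$

Suppose that $0\le\delta\le1$ and $2^{d+1}\le m\le N$. Let $\ell=\lfloor\frac12(m/2)^{1/d}\rfloor$ and $a_j=2^j\ell$. Let $J$ be the least integer with $a_J\ge(m/\varepsilon)^{1/d}$. Then $J\asymp\ln(2/\varepsilon)$ and $a_J\asymp(m/\varepsilon)^{1/d}$.

For $0\le j\le J$ define

$$\omega_j=\left\lfloor\frac{c\,\mu_j\,m}{a_j^{d-1}}\right\rfloor,\qquad 
\mu_j=\begin{cases}1/(J+1),&d=2,\\ 2^{-(J-j)/2},&d\ge3,\end{cases} \tag{7}$$

where $0<c<1$ is a small constant depending on $d$. Since $m\lesssim\ell^d$, we may assume $\omega_j\le\ell$. Use spacing $\ell$ in every direction. Give a cut $p$ the overlap $\omega_j$, where $j\le J$ is the largest index for which $a_j$ divides $p$.

Index the boxes by $\mathbf k\in\mathbb Z^d$ according to (2). A *family of level $j$* consists of the boxes with the same componentwise value of $\lfloor\mathbf k/2^j\rfloor$. List the boxes as $B_1,B_2,\dots$ so that every family is consecutive. The *nested covering* is

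$$S_t=\bigcup\big\{B_s\cap B_{s'}:\ s\le t\le s',\ B_s\text{ and }B_{s'}\text{ in the same family of level }J\big\}. \tag{8}$$

Within a family of level $J$, a site thus stays in the group from its first box to its last. In particular, $B_t\subset S_t$.

### 3.3 Width and load

**Proposition 1** *For sufficiently small $c$, the nested covering has width at most $m$ and load at most $(1+\delta)N$. Its box system satisfies*

$$\Theta\lesssim\frac{\ln^2(2/\varepsilon)}m\quad(d=2),\qquad \Theta\lesssim\varepsilon^{2/d-1}m^{-2/d}\quad(d\ge3).$$

**Proof.** Let $x\in S_t\setminus B_t$, and take $s<t<s'$ as in (8). The smallest family containing $B_s$ and $B_{s'}$ has some level $j+1\le J$, and it also contains $B_t$. In some direction $i$, the indices of $B_s$ and $B_{s'}$ lie in opposite halves of this family. If $p$ is the cut between the halves, then $p\le x_i<p+\omega_j$.

The family extends over at most $3a_j$ sites in each direction. Since $\sum_j\mu_j\le4$,

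$$|S_t|\le(2\ell)^d+\sum_{j<J}d\,\omega_j(3a_j)^{d-1}\le\frac m2+4d\,3^{d-1}cm\le m.$$

A site has at most one visit for each family of level $J$ that covers it. Therefore

$$\Lambda(g)\le N(1+\omega_J/a_J)^d\le N(1+c\varepsilon)^d.$$

There are three cases in (6).

- If $\varepsilon=\delta$, this is at most $(1+\delta)N$ for small $c$.
- If $\varepsilon=m^{-1/(d-1)}$, then $a_J^{d-1}\ge m$. Hence $\omega_J=0$ and the load is $N$.
- If $\varepsilon=m/N$, then $a_J\ge n$. There is only one family of level $J$, and the load is $N$.

Finally, each direction has at most $n/a_j$ cuts of level $j$, so

$$\Theta\le d\sum_{j=0}^J\frac1{a_j(\omega_j+1)}\le\frac d{cm}\sum_{j=0}^J\frac{a_j^{d-2}}{\mu_j}.$$

The last sum is $(J+1)^2$ if $d=2$, and is $\lesssim a_J^{d-2}$ if $d\ge3$. **Q.E.D.**

## 4 Convergence Analysis

The main results say that these constructions are optimal up to constants. In both, $c_d>0$ is a sufficiently small constant depending only on $d$.

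**Theorem 1** *Consider system (1) with $d\ge2$, and let $1\le m\le c_dN$. Over all numberings of $\Omega$, the sliding coverings of width $m$ satisfy*

$$\max_g\Gamma(g)\asymp m^{2/(2d-1)}+\frac{m^2}{n^{2d-2}}.$$

*Over all coverings by disjoint groups of size at most $m$, the largest gain has order $m^{1/d}$.*

**Theorem 2** *Consider system (1) with $d\ge2$. Let $1\le m\le c_dN$ and $\delta\ge0$, and define $\varepsilon$ by (6). Over all coverings of width at most $m$ and load at most $(1+\delta)N$,*

$$\sup_g\Gamma(g)\asymp\begin{cases}
m/\ln^2(2/\varepsilon),&d=2,\ \delta\le1,\\[2pt]
\varepsilon^{1-2/d}\,m^{2/d},&d\ge3,\ \delta\le1,\\[2pt]
\delta\,m^{2/d},&\delta\ge1.
\end{cases}$$

These gains are attained by means of the following estimate. It combines the standard arguments of [5], [7] and [9].

**Proposition 2** *If $g$ contains a box system, then $\Gamma(g)\gtrsim(n^{-2}+\Theta)^{-1}$. In particular, every covering has gain $\gtrsim1$.*

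The converse needs a different argument, because $M_g$ is not normal and a lower bound on its norm does not bound its spectral radius from below. Let

$$\varphi(x)=\prod_{i=1}^d\sin\frac{\pi(x_i+1)}{n+1},\qquad \lambda=2d\Big(1-\cos\frac\pi{n+1}\Big)\asymp n^{-2},$$

so that $A\varphi=\lambda\varphi$. Write $x\prec y$ if every group containing $x$ strictly precedes every group containing $y$. Sums indexed by $xy$ run over unordered lattice edges.

**Proposition 3** *Let $g$ be any covering, let $n\ge2$, and let $0<R<R(g)$.*

*(i) Divide $1,\dots,n_g$ into runs of consecutive indices, called* epochs. *Let $U_k$ be the union of the groups in epoch $k$. There are functions $\theta_k\ge0$, vanishing outside $U_k$, such that $\sum_k\theta_k=1$ and*

$$\sum_k\sum_{xy\subset\Omega}\varphi(x)\varphi(y)\big(\theta_k(x)-\theta_k(y)\big)^2\le\frac{2\lambda N}R.$$

*(ii) For every nonempty $W\subset\Omega$,*

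$$\sum_{x,y\in W,\ x\prec y}\varphi(x)\varphi(y)\sum_\gamma(2d)^{1-|\gamma|}\le\frac{\lambda N}R.$$

*Here $\gamma$ runs over the walks in $\Omega$ from $x$ to $y$ with no interior vertex in $W$, and $|\gamma|$ is the number of steps.*

Part (i) says that a fast covering admits a smooth partition of unity at every time scale. Combined with isoperimetry, it gives all the bounds except the logarithmic one. Part (ii) lets us add obstructions that occur at different scales in different places, and this produces the squared logarithm.

## 5 Examples

**Example 1.** Table 1 specializes the theorems to $m\le n^{d-1}$ and large $n$.

| Coverings of width at most $m$ | Load | $d=2$ | $d=3$ |
|---|---|---|---|
| Disjoint groups | $N$ | $m^{1/2}$ | $m^{1/3}$ |
| Sliding, best numbering | $N$ | $m^{2/3}$ | $m^{2/5}$ |
| All single-visit coverings | $N$ | $m/\ln^2(2m)$ | $m^{1/2}$ |
| All coverings | $\le2N$ | $m$ | $m^{2/3}$ |

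Table 1: Order of the largest gain in each class.

**Example 2.** Number the grid lexicographically, with $x_1$ varying slowest, and use a sliding window with $m\le n^{d-1}$. Then $x\prec x+(1,0,\dots,0)$ whenever both sites lie in $\Omega$. Proposition 3(ii) with $W=\Omega$ gives $R(g)\lesssim\lambda$. The gain therefore has order one. For $d=2$ and $m=n$, renumbering alone raises it to order $n^{2/3}$.

## 6 Concluding Remarks

On the model problem, the economy observed in [1] can be carried well beyond sliding windows, but it cannot fully replace recomputation. When $m\to\infty$ and $m/N\to0$, a gain of order $m^{2/d}$ requires the load to exceed $N$ by a fixed fraction. Once the load reaches $2N$, further recomputation is no better, up to constants, than repeating a good sweep.

The load counts computed components, not arithmetic operations. The cost of one component depends on the group and on the local solver. The theorems do not cover overrelaxation, coarse grids or Krylov acceleration, and we have not optimized their constants.

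## A Appendix

Every principal submatrix of $A$ has a nonnegative inverse, and the off-diagonal entries of $A$ are nonpositive. Hence $P_S\ge0$ entrywise. On $S$, the difference $e-P_Se$ is $A[S]^{-1}$ applied to the restriction of $Ae$. Consequently,

$$Ae\ge0\quad\Longrightarrow\quad 0\le P_Se\le e\ \text{ and }\ AP_Se\ge0. \tag{9}$$

Also, $P_S=P_SP_B$ when $B\subset S$.

### A.1 Proof of Proposition 2

In one direction, let $\chi_p$ be zero up to $p-1$, one from $p+w(p)$ onward, and linear between these points. Put $\chi_0=1$, and $\chi_p=0$ for $p\ge n$. The functions $\psi_k=\chi_{k\ell}-\chi_{(k+1)\ell}$ form a nonnegative partition of unity supported on the intervals (2), and

$$\sum_k\sum_x\big(\psi_k(x+1)-\psi_k(x)\big)^2\le4\sum_{\text{cuts }p}\frac1{w(p)+1}.$$

Their tensor products $\Psi_B$ form a partition of unity supported on the boxes.

The energy $\|v\|_A^2=v^TAv$ is the sum of squared differences over lattice edges, with $v$ extended by zero. On a grid line, $\max v^2$ is at most $n$ times the energy of that line. The product rule, summed over lines and directions, gives

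$$\sum_B\|\Psi_Bv\|_A^2\lesssim(1+n^2\Theta)\|v\|_A^2. \tag{10}$$

List the boxes as $B_1,\dots,B_K$, with $B_k\subset S_{t_k}$ and $t_1\le\dots\le t_K$. Let $M'=P_{B_K}\cdots P_{B_1}$. For any $e_0$, put $e_k=P_{B_k}e_{k-1}$, $h_k=e_{k-1}-e_k$ and $v=e_K$. The vector $e_k$ is $A$-orthogonal to all vectors supported in $B_k$. Thus

$$\sum_k\|h_k\|_A^2=\|e_0\|_A^2-\|v\|_A^2,\qquad \|v\|_A^2=-\sum_{j>k}h_j^TA(\Psi_{B_k}v).$$

Each box meets or is adjacent to at most $5^d$ boxes. Cauchy-Schwarz and (10) therefore give

$$\|v\|_A^2\lesssim(1+n^2\Theta)\big(\|e_0\|_A^2-\|v\|_A^2\big).$$

Hence $-\ln\|M'\|_A\gtrsim(1+n^2\Theta)^{-1}$.

Using (9), positivity and $P_S=P_SP_B$, induction over the updates gives $0\le M_g^j\varphi\le(M')^j\varphi$ for all $j$. Since $M_g\ge0$ and $\varphi>0$, we obtain $\rho(M_g)\le\|M'\|_A$, as required. Every covering contains the system of one-site boxes, for which $\Theta\le d$. **Q.E.D.**

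### A.2 Proof of Proposition 3

We construct positive supersolutions and take their logarithms, a device familiar from Moser's work [13].

Put $z=e^{-R}$, so that $\rho(M_g)<z<1$. Let $e_j=\varphi$ for $j\le0$. For $j\ge1$ let $e_j=P_{S_j}e_{j-1}$, with the groups repeated periodically. The series

$$v_t=\sum_{k\in\mathbb Z}z^{-k}e_{t+kn_g},\qquad 0\le t\le n_g,$$

converges at both ends, and $v_{n_g}=zv_0$. By (9), $v_t>0$, $Av_t\ge0$ and $v_t\le v_{t-1}$, with equality in the last inequality outside $S_t$. The functions $u_t=\ln(\varphi/v_t)$ therefore satisfy

$$u_0\le u_1\le\dots\le u_{n_g}=u_0+R,\qquad u_t=u_{t-1}\text{ outside }S_t. \tag{11}$$

Define the weighted Laplacian

$$(\mathcal Lu)(x)=\sum_{y\in\Omega,\ y\sim x}\varphi(x)\varphi(y)\big(u(x)-u(y)\big).$$

Multiply $(Av_t)(x)\ge0$ by $\varphi(x)e^{u_t(x)}$ and use $e^s\ge1+s$. This gives

$$0\le2d\varphi(x)^2-\sum_{y\sim x}\varphi(x)\varphi(y)e^{u_t(x)-u_t(y)}\le\lambda\varphi(x)^2-(\mathcal Lu_t)(x). \tag{12}$$

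*Part (i).* Let $F(u)=\frac12u^T\mathcal Lu-\lambda\sum_x\varphi(x)^2u(x)$. For $s<t$ and $h=u_t-u_s\ge0$, inequality (12) yields

$$F(u_s)-F(u_t)=\tfrac12h^T\mathcal Lh+h^T(\lambda\varphi^2-\mathcal Lu_t)\ge\tfrac12h^T\mathcal Lh.$$

Let $t_k$ be the last index of epoch $k$, with $t_0=0$. By (11), the functions $\theta_k=(u_{t_k}-u_{t_{k-1}})/R$ form a partition of unity with the required supports. Summing over the epochs,

$$\tfrac12R^2\sum_k\theta_k^T\mathcal L\theta_k\le F(u_0)-F(u_0+R)\le\lambda RN.$$

*Part (ii).* For $x\in W$, let $h_x$ be one at $x$ and zero on $W\setminus\{x\}$, with $\mathcal Lh_x=0$ outside $W$. The maximum principle gives $h_x\ge0$ and $\sum_{x\in W}h_x=1$.

The restriction of $\mathcal Lh_x$ to $W$ is column $x$ of the Schur complement of $\mathcal L$ onto $W$. This Schur complement is symmetric and has zero row sums. Denote its off-diagonal entries by $-c(x,y)$. Since $\mathcal L=\operatorname{diag}(\varphi)(A-\lambda I)\operatorname{diag}(\varphi)$, a Neumann series gives

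$$c(x,y)=\varphi(x)\varphi(y)\sum_\gamma(2d-\lambda)^{1-|\gamma|}. \tag{13}$$

The series converges because a proper principal submatrix of the adjacency matrix of $\Omega$ has spectral radius less than $2d-\lambda$.

Pairing (12) with $h_x$ gives

$$\sum_{y\in W\setminus\{x\}}c(x,y)\big(u_t(x)-u_t(y)\big)\le\lambda h_x^T\varphi^2.$$

Choose $t$ to be the last index with $x\in S_t$. Then $u_t(x)=u_0(x)+R$. Also $u_t(y)\le u_0(y)+R$ for all $y$, and $u_t(y)=u_0(y)$ if $x\prec y$. Hence

$$\sum_{y\in W\setminus\{x\}}c(x,y)\big(u_0(x)-u_0(y)\big)+R\sum_{y\in W,\ x\prec y}c(x,y)\le\lambda h_x^T\varphi^2.$$

Sum over $x\in W$. The first term cancels by symmetry, and the right side is at most $\lambda N$. The claim follows from (13). **Q.E.D.**

### A.3 Lattice Estimates

From now on, distances are measured in the maximum norm. A lattice square of side $r$ has $r^2$ sites.

**Lemma 1** *There is an absolute integer $H\ge1$ with the following property. Let $x,y$ lie in a square of side $r$ in $\mathbb Z^2$, and let $T\in\{4r^2,4r^2+1\}$ have the parity of $\|x-y\|_1$. With probability $\gtrsim r^{-2}$, simple random walk from $x$ is at $y$ at time $T$ and has stayed within distance $Hr$ of $x$.*

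**Proof.** The sum and the difference of the coordinates are independent walks with steps $\pm1$. Each must have a prescribed displacement $k$, of the correct parity, with $|k|\le\sqrt T$. By Stirling's formula this has probability $\gtrsim1/r$.

By reflection, the probability of ending at $k$ after reaching $\pm Hr$ is at most that of ending at $2Hr-k$ or $-2Hr-k$. This is at most $Cr^{-1}e^{-c'H^2}$, with absolute constants $C,c'>0$. Take $H$ large. **Q.E.D.**

Fix a central lattice cube $Q$ whose side $q\asymp n$ is a power of two. Choose it so that all sites within distance $Hq$ of $Q$ lie in $[n/4,3n/4]^d$, where $\varphi\gtrsim1$. This is possible because $1\le c_dN$ forces $n$ to be large. We may also assume $m\le|Q|/32$.

We use the grid isoperimetric inequality [14]: if $X\subset Q$ and $|X|\le|Q|/2$, then $\gtrsim|X|^{1-1/d}$ edges join $X$ to $Q\setminus X$. Applying it to level sets gives

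$$\sum_{xy\subset Q}|\theta(x)-\theta(y)|\gtrsim V^{-1/d}\sum_{x\in Q}\theta(x) \tag{14}$$

whenever $\theta\ge0$ is nonzero on at most $V\le|Q|/2$ sites of $Q$.

**Lemma 2** *Let $f:Q\to\mathbb R$, and let $Q'\subset Q$ have at least $3|Q|/4$ sites. Suppose that each interval of length $w$ contains $f(x)$ for at most $V\le|Q|/4$ sites $x\in Q'$. Then*

$$\sum_{xy\subset Q}\min\{1,|f(x)-f(y)|/w\}\gtrsim NV^{-1/d}.$$

**Proof.** Partition $\mathbb R$ into intervals of length $w$, with a uniformly random shift. The preimage $X$ of each interval has at most $|Q|/2$ sites, so its boundary has $\gtrsim|X\cap Q'|V^{-1/d}$ edges. Thus $\gtrsim NV^{-1/d}$ edges join different preimages. The stated sum is the expected number of such edges. **Q.E.D.**

To bound the gain of a covering from above, fix any $R\in(0,R(g))$ and put $\eta=1/(n^2R)$. It suffices to bound $1/\eta$ independently of $R$. For every division into epochs, Proposition 3(i) gives

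$$\sum_k\sum_{xy\subset Q}\big(\theta_k(x)-\theta_k(y)\big)^2\lesssim\eta N. \tag{15}$$

### A.4 Proof of Theorem 1

*Disjoint groups.* Cubes of side $\lfloor m^{1/d}\rfloor$ have $\Theta\lesssim m^{-1/d}$, so they attain the stated gain by Proposition 2. Conversely, make each group an epoch. The $\theta_k$ are then indicator functions, and (14) and (15) give $\eta\gtrsim m^{-1/d}$.

*Sliding coverings.* Proposition 2 with (4) and (5) attains each of the two terms. When one of these choices is unavailable, the corresponding term is bounded and any covering attains it.

Conversely, take any numbering and use epochs of $m$ consecutive windows, the last possibly shorter. Then $|U_k|\le2m$, and each site belongs to one set $U_k$ or to two consecutive ones. Put $f=\sum_kk\theta_k$. For all $x,y$,

$$\min\{1,|f(x)-f(y)|^2\}\le2\sum_k\big(\theta_k(x)-\theta_k(y)\big)^2. \tag{16}$$

Indeed, if no $U_j$ contains both sites, the sum on the right is at least one. If $U_j$ contains both, then $f=j+\theta_{j+1}-\theta_{j-1}$ at both.

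An interval of length $w\ge1$ contains $f(x)$ for at most $8wm$ sites. Let $w_0=|Q|/(32m)$, and apply Lemma 2 with $Q'=Q$ and $1\le w\le w_0$. By (15) and (16), there are $\lesssim\eta N$ edges with $|f(x)-f(y)|\ge1$. Cauchy-Schwarz on the other edges gives

$$(wm)^{-1/d}\lesssim\eta+\sqrt\eta/w.$$

If $\eta\ge1$, there is nothing to prove. If $1<\eta^{-1/2}\le w_0$, take $w=\eta^{-1/2}$ to obtain $1/\eta\lesssim m^{2/(2d-1)}$. Otherwise take $w=w_0$. The second term then dominates, so $1/n\lesssim\sqrt\eta\,m/N$, which is $1/\eta\lesssim m^2/n^{2d-2}$. **Q.E.D.**

### A.5 Proof of Theorem 2

For $\delta\le1$, Propositions 1 and 2 attain the stated gains. The term $n^{-2}$ is absorbed because $n^{-2}\le m^{-2/d}$. If $m<2^{d+1}$, point GS suffices. For $\delta\ge1$, repeat the covering constructed for $\delta=1$ a total of $\lfloor(1+\delta)/2\rfloor$ times. This multiplies its rate by the number of repetitions.

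For the converse, let $g$ have width at most $m$ and load at most $(1+\delta)N$. As in input/output lower bounds [15], we measure time by the number of entries into the group:

$$s_t=\sum_{i\le t}|S_i\setminus S_{i-1}|.$$

**Step 1: one time scale.** Let $m\le V\le|Q|/4$. Form epochs from the indices with equal values of $\lceil s_t/V\rceil$. There are at most $\lceil\Lambda(g)/V\rceil$ epochs, and $|U_k|\le m+V\le2V$. Each epoch after the first inherits at most $m$ sites. Hence

$$\sum_k|U_k|\le(1+\beta)N,\qquad \beta=\delta+(1+\delta)m/V.$$

If $0<\theta_k(x)<1$, then $x$ lies in at least two of the sets $U_j$. There are therefore at most $2\beta N$ such pairs $(k,x)$. It follows that at most $4d\beta N$ of the edge differences $|\theta_k(x)-\theta_k(y)|$ lie outside $\{0,1\}$.

Sum (14) over $k$. Apply Cauchy-Schwarz to these exceptional differences, and note that the others equal their squares. With (15), this gives

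$$V^{-1/d}\lesssim\eta+\sqrt{\beta\eta},\qquad\text{so}\qquad \eta\gtrsim\min\{V^{-1/d},V^{-2/d}/\beta\}.$$

For $\delta\ge1$, the choice $V=m$ gives $1/\eta\lesssim\delta m^{2/d}$.

For $\delta\le1$, take $V=\min\{m/\varepsilon,|Q|/4\}\asymp m/\varepsilon$. By (6), $\beta\lesssim\varepsilon$ and $V^{-1/d}\lesssim\varepsilon$. Therefore

$$1/\eta\lesssim\varepsilon V^{2/d}\asymp\varepsilon^{1-2/d}m^{2/d}.$$

This proves the theorem except when $d=2$ and $\varepsilon$ is below a sufficiently small absolute constant. We assume this case from now on.

**Step 2: lifetimes.** If $x$ has a single visit, from index $t$ to index $t'$, put $I_x=[s_t,s_{t'}]$. Otherwise call $x$ *repeated* and put $I_x=\mathbb R$. There are at most $\delta N$ repeated sites. Since each group has at most $m$ sites,

$$\sum_{x\text{ not repeated}}|I_x|\le m\Lambda(g)\le2mN. \tag{17}$$

For any interval $\mathcal I$ of length $w$, we also have

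$$\#\{x\text{ not repeated}:I_x\cap\mathcal I\ne\emptyset\}\le m+w. \tag{18}$$

To see this, let $t$ be the first index with $s_t\ge\inf\mathcal I$. A site counted in (18) either belongs to $S_t$, or enters at a later index $i$ with $s_i\le\sup\mathcal I$.

Call a lattice square $B\subset Q$ *split* if it has subsets $X,Y$, each of size at least $|B|/100$, such that $\sup I_x<\inf I_y$ for all $x\in X$ and $y\in Y$. These sites satisfy $x\prec y$.

If $B$ is not split, there is a real number $\tau_B$ such that

$$\#\{x\in B:\tau_B\notin I_x\}<|B|/50. \tag{19}$$

Indeed, let $k=\lceil|B|/100\rceil$. The $k$-th largest left endpoint is at most the $k$-th smallest right endpoint. Any real number between them misses at most $2(k-1)$ intervals.

**Step 3: split squares lie near a small set.** For a square $B$ of side $r$, let $B^*$ be the set of sites within distance $Hr$ of $B$. Examine the split squares in order of increasing side. Select $B$ if $B^*$ is disjoint from the enlargements of the squares already selected. Let the selected squares be $B_1,\dots,B_K$, with subsets $X_i,Y_i$ as above, and put $W=\bigcup_i(X_i\cup Y_i)$.

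Give a walk $\gamma$ the weight $4^{-|\gamma|}$. Suppose that $B_i$ has side $r$. By Lemma 1, the walks in $B_i^*$ from $X_i$ to $Y_i$ of length $4r^2$ or $4r^2+1$ have total weight $\gtrsim r^2$. Each contains a segment from $X_i$ to $Y_i$ with no interior vertex in $W$.

Among all walks in $\mathbb Z^2$ of a fixed length, those containing a given segment $\gamma$ at a given position have total weight $4^{-|\gamma|}$. There are $\lesssim r^2$ positions. The possible segments therefore have total weight $\gtrsim1$ for each $i$. Proposition 3(ii) now gives

$$K\lesssim\eta N. \tag{20}$$

Choose one site in each $B_i$, and call the resulting set $Z$. By the selection rule,

$$\text{every split square of side }r\text{ is within distance }3Hr\text{ of }Z. \tag{21}$$

It remains to show that $K\gtrsim N\ln^2(1/\varepsilon)/m$.

**Step 4: a mesh with $O(K+1)$ cells.** We use a quadtree that ignores the interior of isolated clusters, an idea from mesh generation [16]. Fix a power of two $\kappa\le1/(200H)$. For nonempty $C\subset Z$, put

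$$\operatorname{gap}C=\min\{q,\operatorname{dist}(C,Z\setminus C)\},$$

where the distance to the empty set is infinite. Call $C$ *isolated* if $\operatorname{diam}C\le\kappa\operatorname{gap}C$.

Singletons are isolated. Two intersecting isolated sets $C,C'$ are nested. Otherwise $\operatorname{gap}C\le\operatorname{diam}C'\le\kappa\operatorname{gap}C'$, and symmetrically, which is impossible. The maximal isolated sets thus partition $Z$. Call them *clusters*.

For a dyadic subsquare $B$ of $Q$ with side $r$, let $B^+$ be the set of sites within distance $r$ of $B$. Call $B$ *crowded* if $B^+$ meets at least two clusters. Starting from $Q$, repeatedly divide crowded squares of side at least two into four. Call the final squares *cells*. They have three properties.

*(a) The sides of adjacent cells differ by a factor of at most two.* Otherwise, let $B$ be the larger cell and $P$ the parent of the smaller. Then $P^+\subset B^+$, so $B$ would have been divided.

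*(b) If a cell $B$ has side $r\ge2$, then $Z\cap B^+$ has diameter at most $6\kappa r$.* This set, if nonempty, lies in one cluster $C$. If $B=Q$, then $\operatorname{gap}C\le r$. Otherwise the parent of $B$ is crowded, which gives $\operatorname{gap}C\le6r$.

*(c) There are $\lesssim K+1$ cells.* It suffices to count crowded squares. Let $B$ be crowded, with side $r$, and take $p\in Z\cap B^+$. There is $p'\in Z$ with

$$\kappa r/2<\operatorname{dist}(p,p')\le3r.$$

Otherwise the points of $Z$ within distance $\kappa r/2$ of $p$ would form an isolated set containing $Z\cap B^+$.

Order $Z$ as $z_1,z_2,\dots$, each time taking a point farthest from those already taken. Let $\sigma_j$ be that distance, with $\sigma_1=\infty$. For any $\sigma>0$, every point of $Z$ is within distance $\sigma$ of some $z_j$ with $\sigma_j>\sigma$.

Apply this to $p$ and $p'$ with $\sigma=\kappa r/4$. We obtain distinct points $z_i,z_j$, say with $i<j$. Then $\kappa r/4<\sigma_j\le4r$, and $z_j$ is within distance $5r$ of $B$. Each $z_j$ satisfies these conditions for only boundedly many dyadic squares. This proves (c).

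**Step 5: a time function on the mesh.** Put $V=m/\sqrt\varepsilon$. By (6),

$$\delta V\le m,\qquad V\le m^{3/2},\qquad V\le\sqrt\varepsilon N. \tag{22}$$

On $\mathbb R$ use the metric $\Delta(s,s')=\min\{|s-s'|,V\}^{1/2}$. For $B\subset Q$ put $\alpha(B)=\sum_{x\in B}\min\{|I_x|,V\}$. By (17) and (22), $\alpha(Q)\le3mN$.

Call a cell *large* if its side $r$ is at least $1/\kappa$, and *small* otherwise. Divide each large cell into square *tiles* of side $\kappa r$. Discard the smallest rectangle of tiles containing all tiles within distance $7H\kappa r$ of $Z$. By (b), its sides are at most $23H\kappa r<r/8$.

The remaining tiles of a cell are connected through shared sides, and none is split, by (21). If two large cells are adjacent, (a) shows that the discarded rectangles obstruct at most $3/8$ of their common boundary. The two cells therefore have a pair of adjacent remaining tiles.

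Choose one remaining *reference tile* $E$ in each large cell, and put $f=\tau_E$ throughout that cell. At a site $x$ of a small cell, let $f(x)$ be any point of $I_x$.

Consider adjacent remaining tiles $E,E'$, in the same cell or in different cells. They lie in a square $G\subset Q$ whose side is twice the larger of their sides. By (21) and the discarding rule, $G$ is not split. Moreover, $|G|\le16|E|$ by (a).

By (19), both $\tau_E$ and $\tau_G$ belong to $I_x$ for at least $(1-17/50)|E|\ge|E|/2$ sites $x\in E$. Thus

$$\Delta(\tau_E,\tau_G)^2\le2\alpha(E)/|E|,$$

and the same holds for $E'$.

The reference tiles of adjacent large cells $B,B'$ are joined by a chain of at most $2\kappa^{-2}$ remaining tiles in $B\cup B'$. If $B$ has side $r$, the triangle inequality gives

$$\Delta(f|_B,f|_{B'})\lesssim r^{-1}\big(\sqrt{\alpha(B)}+\sqrt{\alpha(B')}\big).$$

At most $r$ edges join these cells, and each cell has at most eight neighbors. Edges inside a large cell contribute nothing. There are $\lesssim K+1$ edges touching small cells, and each contributes at most $\sqrt V$. Using (c) and Cauchy-Schwarz, we obtain

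$$\sum_{xy\subset Q}\Delta(f(x),f(y))\lesssim\sqrt{(K+1)mN}+(K+1)\sqrt V. \tag{23}$$

**Step 6: summing over time scales.** Obtain $Q'$ from $Q$ by removing the repeated sites of small cells, and every large cell whose reference tile is at least half repeated. This removes at most $2\kappa^{-2}\delta N\le|Q|/4$ sites, since $\delta\le\varepsilon$ is small.

By (19), each remaining large cell $B$ has at least $(1/2-1/50)\kappa^2|B|$ nonrepeated sites $x$ with $f(x)\in I_x$. Every remaining site of a small cell has this property too. By (18), an interval of length $w\ge m$ therefore contains $f(x)$ for $\lesssim w$ sites of $Q'$. For $w\le V$ this bound is below $|Q|/4$, by (22). Lemma 2 gives

$$\sum_{xy\subset Q}\sqrt w\,\min\{1,|f(x)-f(y)|/w\}\gtrsim N,\qquad m\le w\le V. \tag{24}$$

Sum (24) over the values $w=m,4m,16m,\dots$ not exceeding $V$. Their number is $\nu\asymp\ln(1/\varepsilon)$. For every $h\ge0$, summing the two geometric series with $w\le h$ and $w>h$ gives

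$$\sum_w\sqrt w\,\min\{1,h/w\}\le4\min\{h,V\}^{1/2}.$$

Together with (22) and (23), this yields

$$\nu N\lesssim\sqrt{(K+1)mN}+(K+1)m^{3/4}.$$

Since $\nu\lesssim\ln(2m)\lesssim m^{1/4}$, we get $K+1\gtrsim\nu^2N/m$ whichever term dominates. The right side is at least $1/\varepsilon$, so for small $\varepsilon$ we may replace $K+1$ by $K$. By (20),

$$1/\eta\lesssim m/\nu^2\asymp m/\ln^2(2/\varepsilon).$$

Letting $R$ increase to $R(g)$ completes the proof. **Q.E.D.**

## References

[1] J. M. Bioucas-Dias, "An overlapped group iterative method for solving linear systems," manuscript, Instituto Superior Técnico, Lisbon, 2001.

[2] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[3] D. Boley, B. L. Buzbee, and S. V. Parter, "On block relaxation techniques," Computer Sciences Technical Report 318, University of Wisconsin-Madison, 1978.

[4] S. V. Parter and M. Steuerwalt, "On $k$-line and $k\times k$ block iterative schemes for a problem arising in three-dimensional elliptic difference equations," *SIAM J. Numer. Anal.*, vol. 17, pp. 823–839, 1980.

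[5] J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu, "Convergence estimates for product iterative methods with applications to domain decomposition," *Math. Comp.*, vol. 57, pp. 1–21, 1991.

[6] J. Xu and L. Zikatanov, "The method of alternating projections and the method of subspace corrections in Hilbert space," *J. Amer. Math. Soc.*, vol. 15, pp. 573–597, 2002.

[7] M. Dryja and O. B. Widlund, "Domain decomposition algorithms with small overlap," *SIAM J. Sci. Comput.*, vol. 15, pp. 604–620, 1994.

[8] S. C. Brenner, "Lower bounds for two-level additive Schwarz preconditioners with small overlap," *SIAM J. Sci. Comput.*, vol. 21, pp. 1657–1669, 2000.

[9] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, "Algebraic theory of multiplicative Schwarz methods," *Numer. Math.*, vol. 89, pp. 605–639, 2001.

[10] M. J. Gander and H. Zhang, "Schwarz methods by domain truncation," arXiv:2207.09791, 2022.

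[11] O. A. Krzysik, B. S. Southworth, and B. Philip, "Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers," arXiv:2501.00938, 2025.

[12] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, vol. 10, pp. 345–363, 1973.

[13] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, pp. 577–591, 1961.

[14] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, pp. 299–314, 1991.

[15] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," in *Proc. 13th ACM Symposium on Theory of Computing*, 1981, pp. 326–333.

[16] M. Bern, D. Eppstein, and J. Gilbert, "Provably good mesh generation," *J. Comput. System Sci.*, vol. 48, pp. 384–409, 1994.
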